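# A Folk Theorem for Interactive Inverse Reinforcement Learning: One Trajectory Reveals the Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In interactive inverse reinforcement learning (IIRL), a learner infers an expert's reward by playing a general-sum Markov game with it. We determine when this is possible in communicating games, assuming only that the expert's return over the horizon $H$ is within $\Delta$ of optimal. The criterion is *leverage*: the expert earns more with a cooperative learner than with a hostile one. Under leverage, one history-dependent policy recovers the reward, up to scale and shaping, from a single trajectory. It needs no payments, behavioral model or knowledge of the dynamics. Without leverage, identification fails for all but finitely many reward directions. For linear rewards and known dynamics, the minimax error after $N$ episodes is $\Theta((\Delta/H)^{1-2^{-N}})$ when $\Delta\ge\log H$. One episode also yields a policy within $O(\sqrt{\Delta H})$ of the globally optimal commitment, a rate that even a learner who knows the reward cannot improve in general.

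## 1 Introduction

Inverse reinforcement learning (IRL) is ill-posed, because many rewards explain the same optimal behavior [1]. The usual remedy is to assume a law for the expert's mistakes, such as maximum entropy, and to read the reward off their frequencies [2]. The result can be far off when that law is slightly wrong [3].

Interaction offers another source of information. Mao, Liu, Xu and Zhu [4] pose IIRL for a learner and an expert whose rewards are arbitrary, rather than equal or opposite. They prove that a bi-level algorithm approaches a stationary point. Stationarity leaves the two goals of IIRL unsettled: it does not show that the learned reward is the expert's, or that the learned policy is the best way to interact.

This paper addresses both goals by letting the learner use memory. As in the folk theorems of repeated games, a player with memory can offer a menu of joint behaviors and enforce it by a threat. If the menu is strictly convex, the expert's choice reveals its reward. The difficulty is circularity, since a threat seems to require knowing what the expert dislikes. We remove the circularity with a *universal threat*, a single policy that hurts every expert who can be hurt.

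**Contribution statement.** We prove three main results.

First, leverage characterizes identifiability (Theorems 6.2 and 6.3). The estimator is explicit: the reward of a state-action pair is minus the inverse square of its visit frequency.

Second, we find the exact minimax rate for every number of episodes (Theorem 6.4). The lower bound holds in each fixed game, and the upper bound has no explicit dependence on the numbers of states and actions.

Third, one episode suffices to compete with the best history-dependent commitment, at the optimal rate (Theorem 6.5).

## 2 Related work

**Identifiability in IRL and IIRL.** Rewards can be identified by changing the environment [2, 5]. Villin et al. [6] select environments actively for a soft-optimal expert. Büning et al. [7] study cooperative IIRL and prove that ideal reward-learning environments exist. Liu and Lin [8] obtain identification from variation in transitions and in a rival's Markov policy, under a known noise law. In our setting the environment is fixed and there is no noise law.

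**Learning to commit.** Learning an optimal one-shot commitment from best responses can take exponentially many queries [9]. For entropy-regularized followers, Chen et al. [10] give regret bounds in Markov games. Bergerault et al. [11] obtain near-minimax rates in normal-form games, after a warm-up that is exponential in the inverse temperature. They list dynamic games with non-myopic followers as open. Zhang et al. [12] learn the utilities of arbitrary no-regret agents, but use payments. To our knowledge, no earlier result identifies the reward of an arbitrary near-optimal expert using only actions in the game.

**Repeated games.** Enforcement by threats is classical [13], and robust commitment with known payoffs is studied in [14]. The idea that an opponent selects from a menu through its own actions appears in [15]. We also borrow response-based approachability [16, 17], barycentric spanners [18], the known/unknown device of R-max [19], and the spherical scoring rule [20]. The universal threat, the characterization and the matching rates are the new parts.

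## 3 Model and problem statement

**Markov game.** The game has a finite state space $S$, a finite joint action space $A=A_l\times A_e$ with $|A_l|,|A_e|\ge2$, a transition kernel $P$ and a horizon $H$. The agents move simultaneously and observe all states and past actions. The rewards are $r_l:S\times A\to[0,1]$ and $r_e:S\times A\to[-1,1]$.

The learner's policy $\pi$ and the expert's policy $\nu$ may be randomized and history-dependent. A *plan* is a pair of deterministic policies. The initial state is arbitrary, and
$$J_r(\pi,\nu)=E^{\pi,\nu}\sum_{t=0}^{H-1}r(s^t,a^t).$$

**Assumption 3.1.** The game is communicating with diameter at most $D\ge1$. That is, the two agents together can reach any state from any other in at most $D$ expected steps.

**Knowledge and goal of the learner.** In each episode the learner commits to a policy, the expert responds to it, and the learner sees one trajectory. The learner knows $r_l$ and never observes $r_e$. It wants to recover $r_e$ and then to maximize its own return.

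## 4 Problem formulation

**Lower level: the expert's response.** The expert plays any *$\Delta$-optimal* policy:
$$J_{r_e}(\pi,\nu)\ge\max_{\nu'}J_{r_e}(\pi,\nu')-\Delta .$$
Its choice among these may be adversarial and may depend on earlier episodes. For example, an entropy-regularized expert with temperature $\tau$ is $\Delta$-optimal for $\Delta=\tau H\ln|A_e|$.

**Upper level: the learner's commitment.** The benchmark is a learner who knows the reward and faces an exact best response with favorable tie-breaking:
$$\mathrm{OPT}(r_e)=\max\{J_{r_l}(\pi,\nu):\ \nu\text{ is a best response to }\pi\text{ under }r_e\}.$$

**Leverage.** For the $n$-step game from $s$ with expert reward $r$, let $U_n(r,s)$ be the cooperative value $\max_\pi\max_\nu$, and let $V_n(r,s)$ be the competitive value $\min_\pi\max_\nu$. The gain $g(r)=\lim_n U_n(r,s)/n$ does not depend on $s$.

**Definition 4.1.** For $\Gamma\in(0,1]$ and an integer $\ell\ge1$, a reward $r$ has *$(\Gamma,\ell)$-leverage* if
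$$V_\ell(r,s)\le\ell\,(g(r)-\Gamma)\quad\text{for all }s.$$

This says that some learner policy hurts the expert. The learner is not told which one. We consider two settings.

**Tabular setting.** The kernel $P$ is unknown and $r_e$ is arbitrary. Put $M=|S||A|$. Error is measured modulo scale, constants and potential shaping:
$$\mathrm{err}(\hat r)=\inf_{\lambda>0,\ g_0\in\mathbb R,\ w\in\mathbb R^S}\|r_e-(\lambda\hat r+g_0+w-Pw)\|_\infty\le1 .$$

**Linear setting.** The kernel $P$ is known. We have $r_e=r_{\theta_e}$, where $r_\theta=\langle\theta,\phi\rangle$, the features $\phi(s,a)\in\mathbb R^d$ are known, $\|\phi\|\le1$ and $\|\theta_e\|=1$. We often write $\theta$ for $r_\theta$.

Let $K$ be the polytope of stationary feature averages, whose support function is $g(\theta)$. We assume that $K$ contains a ball with center $z_0$ and radius $\rho>0$. Such a ball exists exactly when no nonzero $\theta$ gives a constant plus a shaping term.

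## 5 Algorithm

An episode has three phases. In the *request*, the learner plays a fixed action and reads the expert's actions as bits, with one designated action meaning 0 and all others meaning 1. Invalid strings receive a default meaning. In the *trial*, the learner carries out the request. In the *settlement*, it either helps the expert or runs the threat. The expert is never assumed to be truthful or obedient.

### 5.1 The universal threat

In the linear setting, split time into blocks of length $L$, a multiple of $\ell$. Set $X_0=0$. In block $j$, starting from the current state, do the following.

1. Compute a saddle point $(\pi_j,\nu_j)$ of the $L$-step zero-sum game in which the learner minimizes the reward $\langle X_{j-1},\phi\rangle$.
2. Let $K_j$ be the polytope of expected average features that the learner can obtain against $\nu_j$. Let $z_j$ be the centroid of a maximum-volume simplex in $K_j$, with volume taken in the affine hull of $K_j$.
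3. Play $\pi_j$, observe the average feature vector $Y_j$, and set $X_j=X_{j-1}+Y_j-z_j$.

Lemma C.1 gives a version for the tabular setting that does not use $P$.

### 5.2 Inner loop: one episode

Let $\psi(\mu)=\sum_{s,a}1/\mu(s,a)$ and $\Lambda=4M^2D$.

> **Algorithm 1 (tabular setting).** Put $\kappa=\Gamma/(8M)$ and $m=\lfloor\kappa H/10\rfloor$.
>
> 1. *Request.* In $q=M\lceil\log_2(H+1)\rceil$ steps, read two stationary learner policies $x,x'$ whose probabilities are multiples of $1/H$.
> 2. *Trial.* For $m$ steps, on the $k$-th visit to $s$, play the first action $a_l$ that maximizes $k\,x(a_l|s)$ minus the number of earlier trial plays of $a_l$ at $s$. Let $\hat\mu$ be the state-action frequencies of the trial.
> 3. *Settlement.* If $\psi(\hat\mu)\le\Lambda$, play $x'$ until the end and output $\hat r(s,a)=-1/\hat\mu(s,a)^2$. Otherwise run the threat of Lemma C.1 and output $0$.

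### 5.3 Outer loop: refining the menu

With known dynamics the menu can be an ellipsoid. Each episode flattens it along the current estimate, which makes the expert's choice more sensitive to the remaining error.

> **Algorithm 2 (linear setting).** Put $\kappa=\Gamma/(2d+2)$, $m=\lfloor\kappa H/10\rfloor$ and $\varepsilon_0=1$. Let $\hat\theta_0$ be any unit vector. For episodes $k=1,\dots,N$:
>
> 1. Set $B=I-(1-\varepsilon_{k-1})\hat\theta_{k-1}\hat\theta_{k-1}^\top$.
> 2. *Request.* In $O(d\log H)$ steps, read two vectors $y,y'$ from a $1/H$-net of the unit sphere.
> 3. *Trial.* Play the learner's part of the $m$-step plan of Lemma E.1 with target $z(y)=z_0+\frac\rho2By$.
> 4. *Settlement.* If the expert followed that plan, play the learner's part of an optimal cooperative plan for $r_{y'}$. Otherwise run the threat, with $L$ the least multiple of $\ell$ that is at least $4D/\kappa$.
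> 5. Set $\hat\theta_k=B^{-1}y/\|B^{-1}y\|$ and $\varepsilon_k=\min\{1,\sqrt{\eta_k\varepsilon_{k-1}}\}$, with $\eta_k$ given by (8).

## 6 Analytical result

Below, $C$ and $C'$ are positive absolute constants. The symbol $\mathrm{poly}$ denotes a fixed polynomial in $M,D,\ell,1/\Gamma$. These may change between occurrences. In the linear setting we write
$$\bar\Delta=\Delta+D/\rho^2+\ell+d\log H .$$

### 6.1 Identifiability

**Theorem 6.1 (universal threat).** In the linear setting, let $0<\alpha<\Gamma/(d+1)$ and $L\ge4D/\alpha$. For every unit $\theta$ with $(\Gamma,\ell)$-leverage, every expert policy, every initial state and every $n$, the policy of Section 5.1 ensures
$$E\sum_{t<n}r_\theta(s^t,a^t)\le n\Big(g(\theta)-\frac{\Gamma}{d+1}+\alpha\Big)+\frac{4L}\alpha .$$
The factor $d+1$ cannot be reduced, for any $d$.

**Theorem 6.2 (one trajectory suffices).** In the tabular setting, let $H\ge\mathrm{poly}$. For every $r_e$ with $(\Gamma,\ell)$-leverage and every $\Delta$-optimal expert, Algorithm 1 satisfies
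$$E[\mathrm{err}(\hat r)]\le\mathrm{poly}\cdot\Big(\sqrt{\Delta/H}+(\log H/H)^{1/4}\Big).$$

Algorithm 1 uses neither $P$ nor $\Delta$. Its other inputs can be removed asymptotically. By (3), setting $D$, $\ell$ and $1/\Gamma$ to $\lceil\log H\rceil$ gives a consistent estimator for every reward that has any leverage, provided $\Delta\le H^{1-\Omega(1)}$.

The next theorem shows that leverage is also necessary, apart from the finitely many facet normals of $K$.

**Theorem 6.3 (leverage is necessary).** In the linear setting, let the unit vector $\theta$ have no $(\Gamma,\ell)$-leverage for any $\Gamma,\ell$, and suppose it is not an outer facet normal of $K$. Then there is a unit vector $\theta'\ne\theta$ with the following property. For every $H$ there are an initial state and one expert policy that is $4D$-optimal for both $\theta$ and $\theta'$ against every learner policy.

No number of episodes from that state can distinguish $\theta$ from $\theta'$.

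### 6.2 Convergence rate

**Theorem 6.4 (minimax rate).** Consider the linear setting, and let $N\ge1$.

(a) Let $H\ge Cd^2\Gamma^{-2}(\ell+dD/\Gamma)$ and $p\in(0,1)$. For every $\theta_e$ with $(\Gamma,\ell)$-leverage and every $\Delta$-optimal expert, Algorithm 2 satisfies, with probability at least $1-p$,
$$\|\hat\theta_N-\theta_e\|\le C\Big(\frac{d\,\bar\Delta}{p\,\Gamma\rho H}\Big)^{1-2^{-N}} .$$

(b) Fix any game with $d\ge2$ in which some unit vector has $(2\Gamma,\ell)$-leverage, and let $0<\Delta\le\Gamma H$. For every $N$-episode learner there are a unit $\theta_e$ with $(\Gamma,\ell)$-leverage and a $\Delta$-optimal expert such that, with probability at least $1/2$,
$$\|\hat\theta_N-\theta_e\|\ge C'\,\Gamma^{2^{-N}}(\Delta/H)^{1-2^{-N}} .$$
This holds even if the learner observes the expert's entire policy.

In a fixed game with $\Delta\ge\log H$, the two bounds match up to constants that do not depend on $N$. One episode gives error of order $\sqrt{\Delta/H}$. About $\log\log(H/\Delta)$ episodes are necessary and sufficient to reach the floor $\Delta/H$.

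**Theorem 6.5 (global optimality).** Under the conditions of Theorem 6.4(a), after one episode the learner can construct a policy $\hat\pi$ such that, with probability at least $1-p$, every $\Delta$-optimal response $\nu$ to $\hat\pi$ satisfies
$$J_{r_l}(\hat\pi,\nu)\ge\mathrm{OPT}(r_e)-C\sqrt{\frac{d\,\bar\Delta H}{p\,\rho\,\Gamma^5}} .$$

Section 7 shows that a loss of order $\sqrt{\Delta H}$ can be unavoidable even when $r_e$ is known.

### 6.3 Computational complexity

Algorithm 1 makes polynomially many calls to finite-horizon MDP and zero-sum solvers. So does Algorithm 2 if the maximum-volume simplex is replaced by a 2-approximate barycentric spanner, which can be found with polynomially many linear optimizations [18]. Barycentric coordinates then lie in $[-2,2]$, so $\kappa$ is halved and only constants change. Reward recovery in general-sum games therefore reduces to fully cooperative and fully competitive planning.

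Theorem 6.5 also solves one Stackelberg problem with known rewards. We make no efficiency claim for that step.

## 7 Example

Take one state and $a_l,a_e\in\{0,1\}$, read as "help" and "work". Let
$$r_e=a_l-\tfrac12a_e,\qquad r_l=\tfrac12(1+a_e-a_l)=\tfrac12+\tfrac14a_e-\tfrac12r_e .$$
This reward has $(1,1)$-leverage. After rescaling, the game is an instance of the linear setting with $d=2$.

**Memory is needed.** Against any Markov learner policy, even a time-dependent one, the only best response is never to work. The same holds for every nearby reward. A Markov learner therefore cannot distinguish these rewards, and it earns at most $H/2$.

With memory, the learner can help with probability $1/2$ after each step of work, and not help otherwise. Working at all steps but the last is then a best response, so $\mathrm{OPT}\ge(3H-1)/4$.

**The rate in Theorem 6.5 is optimal.** Let $0<\Delta\le H$. Fix any $\pi$, and let $X\ge0$ be the expert's optimal return. A best response gives the learner at most $3H/4-X/2$. Never working gives the expert at least $0$ and the learner at most $H/2$.

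If $X\ge\sqrt{\Delta H}$, let the expert best respond. Otherwise, let it never work with probability $\sqrt{\Delta/H}$ and best respond with the remaining probability. This mixture is $\Delta$-optimal. In both cases the learner earns at most $\mathrm{OPT}-(\sqrt{\Delta H}-1)/4$.

## 8 Conclusion

In communicating games, general-sum IIRL is governed by the gap between the expert's cooperative and competitive values. When the gap is positive, a learner with memory can recover the reward from one long trajectory and then interact almost optimally. When it vanishes, the reward is not identifiable, outside finitely many directions.

## A Notation and basic facts

For $u\in\mathbb R^S$, write $\mathrm{sp}(u)=\max u-\min u$ and $(Pu)(s,a)=\sum_{s'}P(s'|s,a)u(s')$. Travelling from a minimizer of $u$ to a maximizer and applying optional stopping gives
$$\mathrm{sp}(u)\le D\max_{s,a}\,(Pu-u)(s,a).\tag{1}$$

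Let $\Omega$ be the polytope of stationary state-action distributions, that is, distributions $\mu$ with $\langle\mu,u-Pu\rangle=0$ for all $u$. We use two standard facts about communicating MDPs [21, Chapters 8–9]. First, $g(r)=\max_{\mu\in\Omega}\langle r,\mu\rangle$. Second, there is a $w$ for which the *gap function* $c=g(r)-r+w-Pw$ is nonnegative and vanishes at some joint action in every state.

Let $\|r\|_\infty\le1$. Then (1) gives $\mathrm{sp}(w)\le2D$, so $c\le4D$. Telescoping shows that, for all policies,
$$\Big|E\sum_{t<n}r-ng(r)+E\sum_{t<n}c\Big|\le2D,\qquad\text{and hence}\qquad|U_n(r,s)-ng(r)|\le2D.\tag{2}$$
If $r$ has $(\Gamma,\ell)$-leverage, then $g(r)-\Gamma\ge-1$. Concatenating $\ell$-step minimax policies gives
$$V_n(r,s)\le n(g(r)-\Gamma)+2\ell,\tag{3}$$
and the last term can be dropped when $\ell$ divides $n$.

## B Proof of Theorem 6.1

**Each target is bad for every expert.** Fix $\theta$ with leverage, write $g=g(\theta)$, and define
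$$f(z)=g+2D/L-\langle\theta,z\rangle .$$
By (2), $f\ge0$ on $K_j$. Playing the minimax policy for $\theta$ against $\nu_j$ gives a point of $K_j$ where $f\ge\Gamma$.

Let $v_0,\dots,v_k$, with $k\le d$, be the vertices of the chosen simplex. Every point of $K_j$ has barycentric coordinates in $[-1,1]$, since otherwise exchanging it for a vertex would increase the volume. As $f$ is affine and nonnegative at the vertices,
$$\Gamma\le\sum_if(v_i)=(k+1)f(z_j).$$
Writing $\beta=\Gamma/(d+1)$, we obtain $\langle\theta,z_j\rangle\le g-\beta+\alpha/2$.

**Play tracks the targets.** Condition on the past. The policy $\pi_j$ keeps $E\langle X_{j-1},Y_j\rangle$ at or below the per-step value of the block game. Since $z_j$ is attainable against $\nu_j$, the number $\langle X_{j-1},z_j\rangle$ is at least that value. Hence $E\|X_j\|^2\le E\|X_{j-1}\|^2+4$, and $E\|X_j\|\le2\sqrt j$.

Take $j=\lfloor n/L\rfloor$ and apply (2) to the incomplete block. The return is at most
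$$ng-jL(\beta-\alpha/2)+2L\sqrt j+2D .$$
The bound follows from $2\sqrt j\le\alpha j/2+2/\alpha$, $jL\ge n-L$ and $2D\le L$.

**Optimality.** Take one state and $A_l=\{0,\dots,d\}$. Let $e_0,\dots,e_d\in\mathbb R^d$ be the unit vertices of a centered regular simplex, and set $\phi=\frac d{d+1}e_{a_l}$. The parameter $-e_i$ gives the reward $\frac1{d+1}-\mathbf 1\{a_l=i\}$, which has gain $\frac1{d+1}$ and $(1,1)$-leverage. These $d+1$ rewards sum to zero. Under any policy pair, one of them therefore has return at least $0=n(g-\frac1{d+1})$. ∎

## C Proof of Theorem 6.2

Write $r=r_e$ and $g=g(r)$.

**Lemma C.1.** There is a learner policy, independent of $P$ and $r$, that holds every $r$ with $(\Gamma,\ell)$-leverage to an expected return of at most $n(g-\Gamma/(8M))$ over $n\ge\mathrm{poly}$ steps. This holds from every state and against every expert policy.

*Proof.* Let $L$ be the least multiple of $\ell$ with $L\ge4D/\Gamma$. By (2) and (3), a learner who knew the game could force the expected average of the gap function $c$ over $L$ steps to be at least $\Gamma/2$.

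At the start of each block of length $L$, call a state-action pair *known* if it has been played at least $n_0$ times. Estimate its transition law from its first $n_0$ successors. Pre-sample an i.i.d. sequence of successors for each pair, and let $e$ be the largest total variation error among the $M$ resulting estimates. Then $Ee\le M\sqrt{|S|/n_0}$.

Let $Y_j\in\mathbb R^{M+1}$ be the frequency vector of block $j$, where the first play of an unknown pair and all later steps of the block count as a new symbol $\bot$. Put $c(\bot)=4D$. Then $\langle c,Y_j\rangle$ is at least the block's average gap, with equality in all but at most $Mn_0$ blocks. The law of $Y_j$ involves only the transitions of known pairs. For any policy pair, its true and estimated means thus differ by at most $2Le$ in $\ell_1$.

Run the procedure of Section 5.1 in the estimated model, with block payoff $\langle X_{j-1},Y_j\rangle$ and the following target. For each of the $M+1$ coordinates, choose a point of $K_j$ maximizing that coordinate, and let $z_j$ be the average of these points. Then $z_j\ge z/(M+1)$ coordinatewise for every $z\in K_j$. Taking $z$ from the informed learner's policy gives
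$$\langle c,z_j\rangle\ge\Gamma/(4M)-8DLe .$$

The tracking argument of Appendix B now has an error term:
$$E\|X_j\|^2\le E\|X_{j-1}\|^2+4L\,E[e\|X_{j-1}\|]+4 .$$
Since $\|X_j\|\le2j$, after $J$ blocks we have $E\|X_J\|^2\le4J+8LJ^2Ee$. The expected average gap over these blocks is therefore at least
$$\frac\Gamma{4M}-8DL\,Ee-4D\sqrt{(M+1)(4/J+8L\,Ee)}-\frac{4DMn_0}J .$$
For a large enough polynomial $n_0$ and all $J\ge\mathrm{poly}$, this is at least $\Gamma/(5M)$. By (2) and $c\ge0$, the return is at most $ng-(n-L)\Gamma/(5M)+2D$, which proves the lemma. ∎

**Step 1: the expert's favorite point on the menu.** By returning to $s$ as quickly as possible and playing $a$ there, the agents can give any pair $(s,a)$ stationary mass at least $1/(D+1)$. Averaging over pairs gives $\mu^\circ\in\Omega$ with $\mu^\circ\ge1/(2MD)$. Thus $\psi(\mu^\circ)\le\Lambda/2$.

Let $\mu^*$ maximize $\langle r,\mu\rangle$ over $\{\mu\in\Omega:\psi(\mu)\le\Lambda\}$. Feasible points have all coordinates at least $1/\Lambda$, and $\mu^\circ$ satisfies Slater's condition. The KKT conditions give $\lambda\ge0$, $g^*$ and $w^*$ with
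$$r=-c^*+g^*+w^*-Pw^*,\qquad c^*=\lambda/(\mu^*)^2,\qquad\langle c^*,\mu^*\rangle=\lambda\psi(\mu^*)=\lambda\Lambda .\tag{4}$$
Here $\lambda>0$, because otherwise all policies would have the same long-run average reward, contradicting (3). Expanding the squares shows that, for every positive vector $\mu$,
$$\langle c^*,\mu-\mu^*\rangle=\lambda(\Lambda-\psi(\mu))+\lambda\sum_i\frac{(\mu_i-\mu_i^*)^2}{\mu_i(\mu_i^*)^2}.\tag{5}$$
At $\mu=\mu^\circ$, the left side equals $\langle r,\mu^*-\mu^\circ\rangle\le2$. Hence $\lambda\Lambda\le4$. It follows that $\lambda\le1$, $c^*\le4\Lambda$ and $|g^*|\le5$. By (1), $\mathrm{sp}(w^*)\le\mathrm{poly}$.

**Step 2: an upper bound for every response.** Let $G$ be the event $\psi(\hat\mu)\le\Lambda$. The settlement has length $n\ge H/2$, so $\kappa n\ge5m$. By (4), the expected trial return is at most
$$m\langle r,\mu^*\rangle-mE\langle c^*,\hat\mu-\mu^*\rangle+\mathrm{sp}(w^*).$$
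On $G$, (5) gives $\langle c^*,\hat\mu-\mu^*\rangle\ge\lambda\|\hat\mu-\mu^*\|^2$, and the settlement pays at most $ng+2D$. Off $G$, the same inner product is at least $-\lambda\Lambda\ge-4$, and the settlement pays at most $ng-5m$. Every response therefore satisfies
$$J_r\le m\langle r,\mu^*\rangle+ng-m\delta+q+\mathrm{poly},\qquad\delta=E\big[\lambda\|\hat\mu-\mu^*\|^2\mathbf 1_G+\mathbf 1_{G^c}\big].\tag{6}$$

**Step 3: a good response exists.** For $\xi\in(0,1]$ to be chosen, let $\mu'=(1-\xi)\mu^*+\xi\mu^\circ$. Then $\psi(\mu')\le(1-\xi/2)\Lambda$ and $\mu'\ge1/\Lambda$. Define the joint policy $\sigma(a|s)=\mu'(s,a)/\mu'(s)$.

The expert requests an $x$ that is entrywise within $1/H$ of the learner's marginal of $\sigma$. As $x'$ it requests the learner's part of a stationary plan with zero gap, and it follows that plan in the settlement. In the trial the expert can predict $a_l$, so it draws $a_e$ from $\sigma(\cdot|s,a_l)$.

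Let $F$ denote trial counts. Under the rounding rule, the deficits $F(s)x(a_l|s)-F(s,a_l)$ sum to zero and each exceeds $-1$. Each is thus at most $|A_l|$ in absolute value. By Azuma's inequality and a union bound, with probability at least $1-1/H$ we have, for all $s$ and $a$,
$$|F(s,a)-\sigma(a|s)F(s)|\le\eta,\qquad\Big|F(s)-\sum_{s',a'}F(s',a')P(s|s',a')\Big|\le\eta,$$
where $\eta=\mathrm{poly}\sqrt{H\log H}$. On this event, the row vector of state counts satisfies $\|F(I-P_\sigma)\|_1\le2M\eta$.

The chain $P_\sigma$ is irreducible, with stationary law $\mu'(\cdot)$. Fix a state $\bar s$ and solve $u-P_\sigma u=\mathbf 1_{\bar s}-\mu'(\bar s)$ with $\min u=0$. For a stationary transition $(s,a,s')$,
$$E(u(s')-u(s))^2=2E[u\,(u-P_\sigma u)]\le2\,\mathrm{sp}(u).$$
Each pair has mass at least $1/\Lambda$, so $|Pu-u|\le\sqrt{2\Lambda\,\mathrm{sp}(u)}$ everywhere. Then (1) gives $\mathrm{sp}(u)\le2\Lambda D^2$. Since $F(\bar s)-m\mu'(\bar s)=F(I-P_\sigma)u$, we conclude that
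$$\|\hat\mu-\mu'\|_\infty\le\zeta:=\mathrm{poly}\sqrt{\log H/H},$$
where $\zeta$ does not depend on $\xi$.

Choose $\xi=4M\Lambda\zeta$, which is at most $1$ for $H\ge\mathrm{poly}$. On the same event, $\psi(\hat\mu)\le\psi(\mu')+2M\Lambda^2\zeta\le\Lambda$, so the test is passed. This response earns at least
$$m\langle r,\mu^*\rangle+ng-\mathrm{poly}\sqrt{H\log H}.$$

**Step 4: conclusion.** Comparing with (6), a $\Delta$-optimal response has $\delta\le\mathrm{poly}\cdot(\Delta/H+\sqrt{\log H/H})$. On $G$, both $\hat\mu$ and $\mu^*$ are at least $1/\Lambda$, so (4) gives $\mathrm{err}(\hat r)\le2\lambda\Lambda^3\|\hat\mu-\mu^*\|$. Off $G$ the error is at most $1$. By Cauchy–Schwarz, $E[\mathrm{err}(\hat r)]\le(2\Lambda^3+1)\sqrt\delta$. ∎

## D Proof of Theorem 6.3

The vector $\theta$ lies in the relative interior of the normal cone of the face of $K$ that it exposes. That face is not a facet, so the cone has dimension at least two. Choose a nonzero $v\perp\theta$ with $\theta\pm v$ in the cone. Since $g$ is linear on the cone, $g(\theta+v)+g(\theta-v)=2g(\theta)$. Let $\theta'=(\theta+v)/\|\theta+v\|$.

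Fix $H$. As $\theta$ has no leverage, some state $s$ has $V_H(\theta,s)\ge Hg(\theta)$. By the minimax theorem, one policy $\nu$ guarantees $J_\theta(\pi,\nu)\ge Hg(\theta)$ from $s$ for all $\pi$. By (2), it is $2D$-optimal for $\theta$. Also by (2),
$$J_{\theta+v}(\pi,\nu)=2J_\theta(\pi,\nu)-J_{\theta-v}(\pi,\nu)\ge Hg(\theta+v)-2D\|\theta-v\| .$$
Because $\|\theta-v\|=\|\theta+v\|$, this gives $J_{\theta'}(\pi,\nu)\ge Hg(\theta')-2D$. So $\nu$ is $4D$-optimal for $\theta'$. ∎

## E Proof of Theorem 6.4

**Lemma E.1.** For every state, every $m$ and every $z$ with $\|z-z_0\|\le\rho/2$, there is a plan with $\|E\sum_{t<m}\phi(s^t,a^t)-mz\|\le CD/\rho^2$.

*Proof.* Use blocks of length $h=\lceil8D/\rho\rceil$. Let $Z_j$ be the expected sum of $\phi-z$ over the first $j$ blocks. This vector is deterministic. In block $j+1$, follow an optimal cooperative plan for the reward $-\langle Z_j,\phi\rangle$.

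The ball of radius $\rho/2$ around $z$ lies in $K$, so (2) gives
$$\langle Z_j,Z_{j+1}-Z_j\rangle\le-\|Z_j\|(h\rho/2-2D)\le-\|Z_j\|h\rho/4 .$$
Also $\|Z_{j+1}-Z_j\|\le2h$. The norm therefore does not increase when it is at least $8h/\rho$, and so $\|Z_j\|\le10h/\rho$ for all $j$. An incomplete block adds at most $2h$. ∎

### E.1 Upper bound

**One episode.** Write $\theta=\theta_e$. Condition on the episodes before episode $k$, and put $\varepsilon=\varepsilon_{k-1}$ and $y^*=B\theta/\|B\theta\|$.

The condition on $H$ ensures that the settlement has length $n\ge H/2$ and that $4L/\kappa\le3m$. By Theorem 6.1 with $\alpha=\kappa$, the settlement after a departure from the trial plan pays at most $ng(\theta)-2m$. Without a departure it pays at most $ng(\theta)+2D$.

Couple the trial with obedient play. Departures add at most $2m$ times their probability to the expected trial return, and the settlement takes this back. Every response thus earns at most
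$$mE\langle\theta,z(y)\rangle+ng(\theta)+C(D/\rho^2+d\log H).$$
An expert that requests the net points nearest to $y^*$ and $\theta$, and follows both plans, earns at least
$$m\langle\theta,z(y^*)\rangle+ng(\theta)-C(D/\rho^2+d\log H).$$
We have $\langle\theta,z(y^*)-z(y)\rangle=\frac\rho4\|B\theta\|\,\|y-y^*\|^2$ and $\|B\theta\|\ge\varepsilon$. A $\Delta$-optimal expert therefore satisfies
$$\varepsilon\,E\|y-y^*\|^2\le\bar\eta:=\frac{Cd\bar\Delta}{\Gamma\rho H}.\tag{7}$$
With this $\bar\eta$, the algorithm uses
$$\eta_k=36\cdot2^{N-k+1}\,\bar\eta/p .\tag{8}$$
By Markov's inequality and a union bound, with probability at least $1-p$ every episode $k$ has
$$e_k:=\|y-y^*\|\le\tfrac16\sqrt{\eta_k/\varepsilon_{k-1}} .$$

**Induction over episodes.** We show that, on this event, $\varepsilon_k<1$ implies $\|\hat\theta_k-\theta\|\le\varepsilon_k$. If $\varepsilon_{k-1}=1$, then $B=I$ and the error is $e_k\le\sqrt{\eta_k}=\varepsilon_k$.

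Now let $\varepsilon=\varepsilon_{k-1}<1$ and $u=\hat\theta_{k-1}$, so that $\|u-\theta\|\le\varepsilon$. Since $\eta_j$ decreases, the recursion gives $\varepsilon_j\ge\min\{1,\eta_j\}$ for all $j\ge1$. Hence $\varepsilon\ge\eta_k$ and $e_k\le1/6$. Moreover $\|B\theta\|^2\le2\varepsilon^2$.

Write $y-y^*=tu+v$ with $v\perp u$. Then
$$\varepsilon B^{-1}y=\Big(\frac\varepsilon{\|B\theta\|}+t\Big)\theta+t(u-\theta)+\varepsilon v .$$
The coefficient of $\theta$ is at least $1/\sqrt2-1/6>1/2$. The remaining terms have total norm at most $\sqrt2\,\varepsilon e_k$. Normalizing gives
$$\|\hat\theta_k-\theta\|\le4\sqrt2\,\varepsilon e_k\le\sqrt{\eta_k\varepsilon}=\varepsilon_k .$$

In all cases the final error is at most $2\varepsilon_N$. Since $\sum_{j\ge1}j2^{-j}=2$,
$$\varepsilon_N\le\prod_{k=1}^N\eta_k^{\,2^{-(N-k+1)}}\le4\,(36\bar\eta/p)^{1-2^{-N}} .\qquad∎$$

### E.2 Lower bound

Let $\theta^\circ$ have $(2\Gamma,\ell)$-leverage, and let $v\perp\theta^\circ$ be a unit vector. Put $h=\Delta/(2H)$ and $k_0=\lfloor\Gamma H/\Delta\rfloor$. Draw $u$ uniformly from $I_0=[0,k_0h)\subseteq[0,\Gamma/2)$, and let $\theta_e$ be the normalization of $\theta^\circ+uv$.

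Both $g$ and $V_\ell/\ell$ are 1-Lipschitz in $\theta$, so $\theta_e$ has $(\Gamma,\ell)$-leverage. Since $\|\theta^\circ+uv\|\ge1$, a response that is $\Delta$-optimal for $\theta^\circ+uv$ is also $\Delta$-optimal for $\theta_e$. Call the intervals $[ih,(i+1)h)$ *cells*.

**Few responses serve many rewards.** Fix a learner policy $\pi$ and an interval of $k$ cells. Let $\nu_i$ be a best response at $u=ih$, and put $b_i=J_v(\pi,\nu_i)\in[-H,H]$. The optimal return is convex in $u$, with subgradient $b_i$ at $ih$. So $b_i$ is nondecreasing, and on $[ih,i'h)$ the suboptimality of $\nu_i$ is at most
$$(i'-i)h\,(b_{i'}-b_i).$$
Call $[ih,i'h)$ *admissible* if this product is at most $\Delta$. Every single cell is admissible.

Partition the interval greedily, from the left, into $R$ maximal admissible pieces. Extend each piece except the last by one cell. Each extended piece has product greater than $\Delta$. They cover each cell at most twice, so their lengths sum to at most $2kh$ and their slope increments sum to at most $4H$. By Cauchy–Schwarz,
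$$(R-1)\sqrt\Delta\le\sqrt{8khH}=2\sqrt{k\Delta},\qquad\text{so}\qquad R\le3\sqrt k .$$

**The expert.** In episode $j$, partition $I_{j-1}$ in this way for the committed policy. Let $I_j$ be the piece containing $u$, and let $k_j$ be its number of cells. The expert plays the best response of the left endpoint of $I_j$, which is $\Delta$-optimal. Even if the learner is told $I_j$ and this response, its posterior for $u$ is uniform on $I_j$.

Let $p_j=2^{-(N-j+3)}$. The pieces with fewer than $p_j\sqrt{k_{j-1}}/3$ cells have total conditional probability at most $p_j$. So with probability at least $3/4$,
$$k_N\ge k_0^{2^{-N}}\prod_{j=1}^N(p_j/3)^{2^{-(N-j)}}\ge C'k_0^{2^{-N}} .$$
The map $u\mapsto\theta_e$ shrinks distances by at most a factor of two. Any estimate is therefore within $k_Nh/16$ of $\theta_e$ with conditional probability at most $1/4$. With probability at least $1/2$, the error is thus at least $C'hk_0^{2^{-N}}$. This holds on average over $u$, and hence for some fixed $u$. Finally, $k_0\ge\Gamma H/(2\Delta)$. ∎

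## F Proof of Theorem 6.5

An optimal commitment may rely on the expert's indifference. The next lemma creates strict incentives by adding a small hidden chance of full cooperation.

**Lemma F.1.** Let $\|r\|_\infty,\|r'\|_\infty\le1$ and $\|r-r'\|_\infty\le\varepsilon$, and let $r$ have $(\Gamma,\ell)$-leverage. There is a policy $\hat\pi$, built without knowing $r'$, such that every response that is $\Delta$-optimal for $r'$ gives the learner at least
$$\mathrm{OPT}(r)-C\Big(\frac{\varepsilon H}{\Gamma^2}+\frac{\sqrt{(\Delta+D+\ell+\log H)H}}\Gamma\Big).$$

*Proof.* Write $g=g(r)$, and let $(\pi,\nu)$ attain $\mathrm{OPT}(r)$. By backward induction with ties broken for the learner, we may take $\nu$ deterministic and optimal after every history $x$. Let $W(x)$ be its continuation value under $r$.

**Construction.** At each history, designate a least likely action of $\pi$ as the *flag*. It has probability at most $1/2$ under $\pi$. An *alarm* occurs when the learner has played $k=\lceil2\log_2H\rceil$ consecutive flags. Set
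$$c_0=2k+4D+2\ell+2,\qquad\xi=\frac{64\varepsilon}{\Gamma^2}+\frac1\Gamma\sqrt{\frac{\Delta+c_0}H}.$$
If $\xi>1$ the lemma is trivial, so assume $\xi\le1$.

The policy $\hat\pi$ privately draws a time $T$ with hazard $\xi/(H-t)$ at step $t$, where $T=\infty$ if it never fires. It follows $\pi$ before $T$ and plays flags from $T$ on. This continues until the first of the following events, with priority to the first in a tie.

- The expert departs from $\nu$. The learner then plays the minimax policy for $r$ for the remaining steps.
- An alarm occurs. The learner then plays its part of an optimal cooperative plan for $r$ for the remaining steps.

To *obey* means to follow $\nu$ until an alarm and the cooperative plan afterwards.

**Departing is costly.** Fix a history $x$ at step $t$ with no earlier alarm or departure, and put $n=H-t$. Conditionally on $x$ and $T$, compare obeying with departing now, under the reward $r$.

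Suppose $T\le t+\Gamma n/4$. Under obedience, an alarm or the end of the game comes within $\Gamma n/4+k$ steps. By (2), obeying earns at least $ng-\Gamma n/2-2k-2D$. By (3), departing earns at most $n(g-\Gamma)+2\ell+2$. The advantage of obeying is at least $\Gamma n/2-c_0$.

Suppose $T>t+\Gamma n/4$. The learner's current action is then drawn from $\pi$. Departing earns at most $W(x)$, because the minimax continuation value is at most the optimal continuation value against $\pi$. Obedient play agrees with $(\pi,\nu)$ until $T$, an alarm or the end. If $n'$ steps remain at that time, then $W\le n'g+2D$ there, while obedience earns at least $n'g-2k-2D$ from there. The advantage of obeying is at least $-c_0$.

The likelihood of $x$ is the same for all values $T\ge t$, and all values $T<t$ belong to the first case. Given $x$, the first case therefore has probability at least $1-e^{-\xi\Gamma/4}\ge\xi\Gamma/8$. Replacing $r$ by $r'$ changes the advantage by at most $2\varepsilon n$. Under $r'$, the advantage is thus at least
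$$(\xi\Gamma^2/16-2\varepsilon)n-c_0\ge\xi\Gamma^2n/32-c_0 .$$

Take any $\Delta$-optimal response. Let $\tau$ be its first departure before an alarm, with $\tau=H$ if there is none. Comparing it with the response that switches to obedience at step $\tau$ gives
$$E[H-\tau]\le\frac{32(\Delta+c_0)}{\xi\Gamma^2}.$$

**The learner's loss.** Couple the play with that of $(\pi,\nu)$ until $\tau$, $T$ or an alarm. Under $(\pi,\nu)$ an alarm has probability at most $H2^{-k}\le1/H$. Also $E(H-T)_+\le\xi H$. Since $r_l\in[0,1]$, the loss is at most $E[H-\tau]+\xi H+1$. Substituting $\xi$ proves the lemma. ∎

To prove the theorem, run Algorithm 2 with $N=1$. With probability at least $1-p$,
$$\|\hat\theta_1-\theta_e\|\le\varepsilon:=C\sqrt{d\bar\Delta/(p\Gamma\rho H)} .$$
If $\varepsilon>\Gamma/4$, the claimed loss exceeds $H$ and there is nothing to prove. Otherwise $\hat\theta_1$ has $(\Gamma/2,\ell)$-leverage.

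Apply Lemma F.1 with $(r,r')=(r_{\hat\theta_1},r_e)$. This gives a policy $\hat\pi$ that earns at least $\mathrm{OPT}(r_{\hat\theta_1})-\mathcal E$ against every $\Delta$-optimal response, where
$$\mathcal E=C\big(\varepsilon H/\Gamma^2+\sqrt{\bar\Delta H}/\Gamma\big).$$
Applying the lemma with the two rewards exchanged and $\Delta=0$ gives $\mathrm{OPT}(r_{\hat\theta_1})\ge\mathrm{OPT}(r_e)-\mathcal E$. The total loss is at most $2\mathcal E$, which is the stated bound. ∎

## G Limitations

The results concern long undiscounted episodes in finite, fully observed, communicating games, and the learner must be able to commit. The expert must be near-optimal against the committed policy within each episode. This excludes myopic experts and experts who sacrifice a large amount in one episode to mislead the learner in later ones.

For an expert known to be soft-optimal at a fixed temperature, likelihood methods can be consistent. Our model-free guarantee stops at the floor $\Delta/H$ of Theorem 6.4(b).

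We do not claim that the term $(\log H/H)^{1/4}$ in Theorem 6.2, or the polynomial dependence on the game parameters, is optimal.
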